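# HÖLDER EXPONENTS AND THE UNIQUENESS OF EXTREMALS IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction. The classical uniqueness theorem.** Suppose that an arc $x$ in $R^n$ solves a variational problem subject to the constraints

$$f_i(x,\dot x)\le 0\qquad(i=1,\dots,\nu).\tag{1.1}$$

Clarke [7, Corollary 2] proved that if the $f_i$ are $C^1$, the arc is piecewise-smooth, and no convex combination of the active gradients $D_2f_i$ vanishes, then there exist multipliers $\lambda_i(t)$ and an arc $p$ such that

$$p=\sum\lambda_iD_2f_i,\qquad \dot p=\sum\lambda_iD_1f_i,\qquad \lambda_i\ge0,\qquad\lambda_if_i=0.\tag{1.2}$$

We call a solution of (1.1)–(1.2) with $p$ nowhere zero an *extremal*. In the cases considered below, the study of extremals reduces to that of an equation

$$\ddot y=F(t,y,\dot y),\qquad y\in R^m.\tag{1.3}$$

For smooth data an extremal is determined by its initial values, and this is what makes the rule useful. But the rule requires only first derivatives, and $F$ is then merely continuous. In Clarke's example of Queen Dido and the badlands, an explicit integration shows that the rule still singles out the solution. We ask how rough the data may be, in general, before the rule ceases to determine the arc.

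If uniqueness is demanded for *every* initial value, no Hölder condition suffices. Geodesics of metrics of class $C^{1,\alpha}$, $\alpha<1$, may branch, and may fail to minimize length locally [13; 14]. We therefore ask for uniqueness for *almost every* initial value.

The theory of DiPerna and Lions [10], Bouchut [2] and Ambrosio [1] requires a full derivative of $F$, at least as a measure. It gives a unique flow among those that do not concentrate volume. Uniqueness among all solutions is a stronger property. It holds almost everywhere for Sobolev fields of bounded divergence whose integrability exponent exceeds the dimension [4], and can fail for smaller exponents [3], even for Hamiltonian fields [11]. Below one derivative, the closest result known to us is that of Champagnat and Jabin [6]. For $\ddot y=F(y)$ with $F\in H^{3/4}\cap L^\infty$, they construct a flow that is unique among limits of regularizations.

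We shall show that for plane extremals the dividing line is half a derivative. Let $F$ be sufficiently smooth in $\dot y$.

- If $F$ is Hölder continuous in $y$ with exponent $\alpha>m/(m+1)$, then almost every initial value has exactly one solution (Theorem 1).
- For uniqueness of the flow, the exponent $3/4$ of [6] can be replaced by any $s>1/2$, in every dimension (Theorem 2).
- Both conclusions fail, for an Euler equation, at every exponent below $1/2$ (Theorem 3).

Thus the threshold is sharp in Theorem 2, and in Theorem 1 when $m=1$. One consequence is that for a uniformly positive metric of class $C^{1,\alpha}$ in the plane, with $\alpha>1/2$, almost every geodesic is unique and locally minimizing.

The results are stated and applied to (1.2) in § 2. In § 3 we explain how Queen Dido's problem suggests the exponent, and we prove Theorem 3. The main proofs are in § 4.

**2. New uniqueness theorems.** Throughout, $F(t,y,v)$ is a Borel function on $[0,1]\times R^m\times R^m$ that vanishes for $|y|+|v|\ge R$. Local statements follow by cutting off. We assume that $F$ is $C^{m+2}$ in $v$, and that its $v$-derivatives of orders $0,\dots,m+2$ are bounded.

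We say that $F$ is *of class $C^\alpha$* ($0<\alpha<1$) if these derivatives are $\alpha$-Hölder in $y$, uniformly in $(t,v)$. It is *of class $H^s$* if they are bounded in $L^2([0,1];H^s(R^m))$, uniformly in $v$. No continuity in $t$ is required.

A *solution* is a function $y$ on $[0,1]$, with Lipschitz derivative, satisfying (1.3) a.e. Its *initial value* is $(y(0),\dot y(0))$. For two solutions $y,\bar y$ we write

$$\Delta=\bar y-y,\qquad Z=(\Delta,\dot\Delta).$$

*Definition.* The solution $y$ is *stable* if for each $\eta>0$ there is $\tau>0$ such that, for every solution $\bar y$,

$$|Z(t)-Z(t')|\le\eta|Z(t')|\quad\text{whenever }|t-t'|\le\tau.\tag{2.1}$$

Taking $\eta=1/2$, we obtain a constant $C$ such that, for every $\bar y$,

$$\max|Z|\le C\min|Z|.\tag{2.2}$$

We also see that no other solution meets $y$ twice within time $\tau$. For if $\Delta(t')=0$, then $\dot\Delta$ stays within $|\dot\Delta(t')|/2$ of $\dot\Delta(t')$ during that time.

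**THEOREM 1.** *Suppose that either*

(a) *$F$ is of class $C^\alpha$ with $\alpha>m/(m+1)$, or*

(b) *$m=1$, and $F$ is continuous in $(y,v)$ and of class $H^s$ with $s>1/2$.*

*Then for almost every initial value* (1.3) *has exactly one solution, and that solution is stable.*

*Remark 1.* For almost every initial value there is then a matrix $A$ with $Z(1)=AZ(0)+o(|Z(0)|)$, uniformly over all solutions $\bar y$. To see this, regard the largest and smallest possible values of each terminal coordinate as functions of the initial value. By (2.2) they agree, and are pointwise Lipschitz, almost everywhere. Stepanov's theorem makes both differentiable almost everywhere, and their derivatives agree where they touch.

A finite measure $P$ on the set of solutions has *bounded compression* if its images under the maps $y\mapsto(y(t),\dot y(t))$ have densities bounded uniformly in $t$.

**THEOREM 2.** *Let $m$ be arbitrary, let $F$ be of class $H^s$ with $s>1/2$, and let $P$ have bounded compression. After removal of a set of arbitrarily small $P$-measure, all pairs of solutions satisfy* (2.2) *with a common constant. In particular, $P$ is carried by a set containing at most one solution for each initial value.*

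*Remark 2.* It follows that (1.3) has exactly one regular Lagrangian flow in the sense of [1], that is, one measurable selection of solutions having bounded compression. Indeed, mollify $F$ in $y$. The resulting phase fields have uniformly bounded divergence, so their flows, started from Lebesgue measure on a ball, have a weak limit $P$ with bounded densities. Approximating $F$ in $L^1$ by continuous functions shows that $P$ is carried by solutions. Theorem 2 applied to $P$ gives existence, and applied to the sum of two such measures it gives uniqueness.

**THEOREM 3.** *For each $0<\alpha<1/2$ there is a compactly supported $W\in C^{1,\alpha}(R^2)$, with $|W|\le1/2$ and $W=0$ for $t\le0$, such that*

$$\ddot y=W_y(t,y)\tag{2.3}$$

*has two solutions with $|\dot y|\le2$ for each initial value in a set of positive measure. Moreover, some measure of bounded compression on such solutions violates the last conclusion of Theorem* 2.

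Adjoining free coordinates and cutting off gives the same failure for every $m$, in the classes $C^\alpha$ and $H^s$ with exponent below $1/2$.

We return to the multiplier rule. Call a function *$\alpha$-smooth* if it and all its derivatives in the velocity are locally $C^{1,\alpha}$ in all variables. Consider first constraints of the form used for Queen Dido's problem in [7, § 3]:

$$L_i(t,y,\dot y)-\dot z_i\le0\qquad(i=1,\dots,\nu;\ y\in R^m).\tag{2.4}$$

The multipliers in (1.2) are then constant.

**COROLLARY 1.** *Let the $L_i$ be $\alpha$-smooth with $\alpha>m/(m+1)$. Fix multipliers for which $L=\sum\lambda_iL_i$ has $L_{vv}$ positive definite. Then almost every value of $(y(0),\dot y(0))$ admits at most one Lipschitz function $y$ belonging to an extremal of* (2.4) *with these multipliers.*

*Proof.* The rule reads $(d/dt)L_v=L_y$. Solving for $\dot y$, we find that $y$ is $C^2$ and satisfies (1.3) with $F=L_{vv}^{-1}(L_y-L_{vt}-L_{vy}v)$. Apply Theorem 1 to a sequence of cut-offs of $F$. ∎

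Next consider a constraint $f(x,\dot x)\le0$ in $R^n$, $n\ge2$, under the following hypothesis:

(2.5) $f$ is $\alpha$-smooth, $f_{vv}$ is positive definite, $f(x,0)<0$, and the sets $\{v:f(x,v)\le0\}$ lie in a fixed ball.

This includes geodesics, for which $f=g_x(v,v)-1$.

**COROLLARY 2.** *Assume* (2.5) *with $\alpha>1-1/n$. For almost every $(x_0,p_0)$ there is exactly one extremal, defined for all real $t$, with this initial value. No other extremal agrees with it at any instant, and its sufficiently short subarcs are the quickest admissible arcs between their endpoints. For $n=2$, the uniqueness assertion is false for each $\alpha<1/2$.*

*Proof.* Let $N(x,\cdot)$ be the gauge of $\{v:f(x,v)\le0\}$, and $H(x,\cdot)$ its support function. For $p\ne0$, the function $H$ is $C^1$ and (1.2) is its Hamiltonian system. So $H$ is conserved, and extremals exist for all time. Scaling $p$ so that $H=1$, we have

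$$N(x,\dot x)=1,\qquad p=N_v,\qquad \dot p=N_x.$$

We may thus regard extremals as curves $(x,\dot x)$ in the hypersurface $S=\{f=0\}$.

Near a point $(x_0,v_0)$ of $S$, choose linear coordinates $x=(u,y)$ with $v_0=(1,0)$. For a short time, nearby extremals are graphs $y(u)$ satisfying the Euler equation of $L(u,y,w)=N(u,y;1,w)$, and $L_{ww}>0$. After a cut-off this is an equation (1.3) of class $C^\alpha$, with $m=n-1$.

The points $(u,y,w)$ lying on a solution that satisfies (2.1) with given $\eta$ and $\tau$ form a closed set. Hence those lying on a stable solution form a Borel set. It has full measure, by Fubini's theorem and Theorem 1 applied on both sides of each value of $u$.

Time is recovered from $\dot u=1/L(u,y(u),y'(u))$, whose right side is Lipschitz. So (2.2) passes to the curves $(x,\dot x)$, by Gronwall's inequality for nearby extremals, and by the bound on speeds for the others.

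A quickest arc between two nearby points of a stable extremal exists, since the velocity sets are compact and convex. It minimizes $\int N(x,\dot x)\,dt$, so it is an extremal. Its velocity is nearly constant, hence nearly parallel to the chord. It is therefore one of the above graphs, and coincides with the stable one because it meets it twice.

For each compact subset of $S$ we thus have $T>0$ and a null set $E$ such that the extremals through its other points satisfy (2.2), and are locally quickest, on $[-T,T]$. Consider the initial points for which (2.2) holds on $[0,jT]$. They form a countable union of sets on which the time-$jT$ map has a Lipschitz inverse, so only a null set of them is carried into $E$. Induction on $j$, in both directions of time, proves the positive assertions.

For the last assertion take $W$ from Theorem 3, and put

$$f(x,v)=(1+W(x))v_1^2-v_1+v_2^2/2-\epsilon\chi_0(v).$$

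Here $\chi_0$ is smooth and supported in $|v|<1/10$, $\chi_0(0)=1$, and $\epsilon>0$ is small. Then (2.5) holds, and $L=1+W+w^2/2$ for $|w|\le2$. The graphs of the solutions in Theorem 3, prolonged as straight lines into $x_1<0$, are therefore extremals. ∎

In the plane several constraints may be imposed at once.

**COROLLARY 3.** *Let $n=2$, and let each $f_i$ in* (1.1) *satisfy* (2.5) *with $\alpha>1/2$. Suppose that the active gradients $D_2f_i$ are linearly independent at each admissible $(x,v)$. Then almost every $(x_0,p_0)$ is the initial value of exactly one extremal.*

*Proof.* For $p\neq0$ the velocity and multipliers in (1.2) are unique and continuous in $(x,p)$. The extremals are the integral curves of the Hamiltonian field $X$ of a $C^1$ function. Let $v_i(x,p)$ and $X_i$ be the velocity and the field for the $i$th constraint alone. Where constraints $i$ and $j$ are both active, the velocity is locally a $C^1$ function $v_{ij}(x)$, and $X$ equals $X_{ij}=(v_{ij},-Dv_{ij}^Tp)$. This field has unique integral curves.

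Locally $X$ is one of the $X_i$ or $X_{ij}$, except on the set $\Sigma$ where two constraints are active and one of their multipliers, say $\lambda_j$, vanishes. There $\Sigma$ is defined by $\sigma=f_j(x,v_i(x,p))=0$, and independence gives $\nabla_p\sigma\ne0$. We have $X=X_i$ where $\sigma\le0$, and $X=X_{ij}$ where $\sigma\ge0$.

Fix a bounded time interval and a compact set of initial values. Mollifying the Hamiltonian gives, as in Remark 2, a measure $P$ on extremals with bounded densities and Lebesgue initial distribution. At rational times, $P$-almost every curve avoids $\Sigma$ and the exceptional sets of Corollary 2 for all the $X_i$.

Almost every curve meets $\Sigma$ only transversally. Indeed, let $K$ be a compact subset of $\{\sigma=X\cdot\nabla\sigma=0\}$ and let $O$ be a small neighbourhood of $K$. For almost every curve meeting $K$, and all small $\epsilon$, the integral of $|X\cdot\nabla\sigma|$ over the time spent in $O\cap\{|\sigma|<\epsilon\}$ is at least $\epsilon$. That set has volume $O(\epsilon)$. By Fatou's lemma these curves have measure at most $C\sup_O|X\cdot\nabla\sigma|$, which tends to zero as $O$ shrinks to $K$.

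Suppose that another extremal agrees with such a curve up to time $t_*$. Just after $t_*$, both follow the same field $X_{ij}$ or $X_i$. They continue to agree: in the second case, apply Corollary 2 at a rational time just after $t_*$. ∎

*Remark 3.* We do not know whether $m/(m+1)$ can be lowered when $m>1$, or what happens at the exponent $1/2$ itself. Nor do we know whether Clarke's convex independence suffices in Corollary 3.

**3. Examples: Queen Dido on rough land.** Let the land at $(t,y)$ have value $w(t,y)$. The multiplier rule for Dido's problem becomes

$$\frac d{dt}\left\{\dot y/\sqrt{1+\dot y^2}\right\}=-w(t,y)/\lambda.\tag{3.1}$$

Suppose that $w$ is bounded, measurable, and uniformly Hölder in $y$ with exponent greater than $1/2$. By Theorem 1, for each $\lambda>0$ almost every initial position and slope determines the rope for as long as it remains a graph.

The badlands of [7] show where the exponent comes from. Take $\lambda=1$, with $w=1$ below the line $y=1$ and $w=1/2$ above it. The circular arc $y=\sqrt{1-(t-1/2)^2}$ solves (3.1) and grazes the frontier. Raise its initial point by $\epsilon$. It now reaches the frontier when the expression in braces equals $\sigma=\sqrt{2\epsilon-\epsilon^2}$, and stays beyond it for a time $4\sigma$. The terminal value of that expression rises by $2\sigma$, which is of order $\epsilon^{1/2}$.

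Thus a grazing arc responds to the land with a gain of just half a derivative. The following proof arranges for every arc to graze infinitely often. The accumulation of finer and finer scales at one instant is a familiar device; see Depauw [9].

*Proof of Theorem 3.* Choose $a$ and $\gamma$ with $\alpha<a$ and $a+1/2<\gamma<1$. For $k\ge k_0$, where $k_0$ is large, let $I_k=[2^{-k},2^{1-k}]$ have midpoint $t_k$ and half-length $\tau_k$. Put

$$c_k=40/\tau_k^2,\qquad \delta_k=\exp(-\gamma^{-k}),$$

so that $\delta_{k-1}=\delta_k^\gamma$. Let $\chi$ be smooth, supported in $(-6,6)$, and equal to $1$ on $[-5,5]$. Take $\omega_k\in[1/\delta_k,2/\delta_k]$ and $\varphi_k\in[0,2\pi]$ independent and uniformly distributed, and set

$$q_k(u)=\delta_k^a\omega_k^{-1}\chi(u)\sin(\omega_ku+\varphi_k).$$

Define $u_k(t,y)$ and $W$ by

$$u_k-q_k(u_k)=y-c_k(t-t_k)^2/2,\qquad W=-\sum_{k\ge k_0}c_k\chi(y)q_k(u_k).$$

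The $k$th term vanishes unless $t$ is interior to $I_k$. Its first and second derivatives are bounded by $C^k\delta_k^a$ and $C^k\delta_k^{a-1}$, so its $C^{1,\alpha}$ norm is at most $C^k\delta_k^{a-\alpha}$. For large $k_0$, therefore, $W\in C^{1,\alpha}$ and $|W|,|W_y|\le1/2$. The curves used below start near $[0,1]^2$, and so satisfy $|y|\le3$, $|\dot y|\le2$.

We compute the passage through $I_k$, omitting the index $k$. Let a solution enter along the line $y=b+v(t-t_k)$, and put $z=y-c(t-t_k)^2/2$. Then $\ddot z=-c\,du/dz$, so that

$$\dot z^2/2+cu=cE,\qquad\text{where } E=b+v^2/(2c)\in[-4,4].$$

The variable $z$ rises from below $-6$, turns when $u=E$, and falls below $-6$ again. The time it spends above $-6$ is

$$2\int_{-6}^E(1-q'(u))\,(2c(E-u))^{-1/2}du.$$

Compared with free motion, a delay $\Theta$ adds $c\Theta$ to the outgoing value of $\dot y$. Hence that value is $v+g(E)$, where

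$$g(E)=-\sqrt{2c}\int_0^\infty q'(E-u)u^{-1/2}du=-B\left[\cos(\omega E+\varphi-\pi/4)+O(\delta^{1/2})\right]$$

and $B=\delta^a(2\pi c/\omega)^{1/2}$. Here we used the Fresnel integral, with one integration by parts to remove $\chi$. For large $k$ we have $\delta^{a+1/2}\le B\le\delta^{1/2}$.

The outgoing line has the same $E$ as the incoming one. The corresponding quantity for the next interval $I_{k-1}$ is therefore

$$E'=E+3\tau(v+g)+\tfrac3{80}\tau^2(v+g)^2.$$

Let two solutions enter $I_k$ with $|E_1-E_2|\ge\delta$. Then

$$E_1'-E_2'=A-B\operatorname{Re}\left[e^{i(\varphi-\pi/4)}\left(d_1e^{i\omega E_1}-d_2e^{i\omega E_2}\right)\right]+O(B\delta^{1/2}),$$

where $A$ and $d_1,d_2\in[2\tau,4\tau]$ do not depend on $(\omega,\varphi)$.

Fix $\kappa>0$ with $3\kappa<\gamma-a-1/2$. Apart from an event of probability $C\delta^\kappa$ in $\omega$, we have $|e^{i\omega(E_1-E_2)}-1|\ge\delta^\kappa$. The expression in square brackets then has modulus at least $2\tau\delta^\kappa$. Apart from a further event of probability $C\delta^{\kappa/2}$ in $\varphi$, it follows that

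$$|E'_1-E'_2|\ge B(2\tau\delta^{2\kappa}-C\delta^{1/2})\ge\delta^\gamma=\delta_{k-1}.$$

We take $k_0$ so large that these probabilities sum to less than $1/2$.

For $\zeta\in[0,1]^2$ and $j>k_0$, consider the two curves with initial values $\zeta$ and $\zeta+(\delta_j,0)$ that are straight until time $2^{-j}$ and obey (2.3) afterwards. They enter $I_j$ with $|E_1-E_2|=\delta_j$. Their states on entering $I_k$ are independent of $(\omega_k,\varphi_k)$. So, with probability at least $1/2$,

$$|E_1-E_2|\ge\delta_{k_0}\quad\text{on entering }I_{k_0}.\tag{3.2}$$

Let $\mu_j$ be the area of the set of $\zeta$ for which (3.2) holds. By the theorems of Fubini and Fatou, we can fix the $\omega_k,\varphi_k$ so that $\limsup\mu_j\ge1/2$.

Along a subsequence realizing this upper limit, the distributions of the pairs of curves converge weakly on $C^1\times C^1$. The limit is carried by pairs of solutions of (2.3) with a common initial value, uniformly distributed in $[0,1]^2$. It gives mass at least $1/2$ to the closed set (3.2), which proves the first assertion. Its two marginals have bounded compression, since the approximating flows preserve area. Their sum is the required measure. ∎

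**4. Proof of Theorems 1 and 2.** We estimate $F$ only after integrating it along a solution, as Davie [8] and Catellier and Gubinelli [5] do for randomly perturbed equations. The gain comes from velocity averaging, which for straight lines is half a derivative [12]. To obtain it for solutions of (1.3), we classify them by the scale at which they behave worst. Two solutions of the same class turn out to have almost rectilinear relative motion at that scale.

Fix $V>R$. A solution with $|\dot y|>R$ at one instant has constant velocity, so the bound $|\dot y|\le V$ holds always or never. Until further notice all solutions obey it. Constants $C$ depend only on $F$, $V$, $m$ and the exponents.

We may suppose $s<1$. In case (a) of Theorem 1, $F$ is of class $H^s$ for every $s<\alpha$. In case (b), put $\alpha=s-1/2$. In either case we can arrange that

$$0<\epsilon<\alpha,\qquad 2s+(m-1)\alpha-m>(m+1)\epsilon.\tag{4.1}$$

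For Theorem 2 we choose $0<2\epsilon<2s-1$.

A Fourier series in $v$ gives

$$F=\sum_jF^j(t,y)e_j(v),\qquad |e_j|\le1,\quad|\nabla e_j|\le1.$$

Here $\sum\|F^j\|<\infty$ in the supremum norm and in each norm assumed of $F$. This is the only use of the $m+2$ derivatives.

Decompose $F^j=\sum_rF^j_r$ in $y$ in the manner of Littlewood and Paley, where $r=1,\frac12,\frac14,\dots$. The spectrum of $F^j_r$ lies in $|\xi|\le2/r$, and also in $|\xi|\ge1/(2r)$ when $r<1$. By Bernstein's inequality, the derivative $\partial_y^\beta$ multiplies its $L^2$ and $L^\infty$ norms by at most $(2/r)^{|\beta|}$.

Divide $[0,1]$ into intervals $I$ of equal small length $h$. Put $a(I)=\sum_j\|F^j\|_{L^2(I;H^s)}$. Minkowski's inequality gives

$$\sum_Ia(I)^2\le C.\tag{4.2}$$

Fix one interval $I$. With $J$ ranging over its subintervals, define

$$M(g,y)=\max_J\left|\int_Jg(t,y(t))\,dt\right|,\qquad k_r(y)=\sum_j\sum_\beta\frac{(1+|\beta|)r^{|\beta|}}{\beta!}M(\partial_y^\beta F_r^j,y).$$

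We always have $k_r\le Ch$. Under the hypotheses of Theorem 1 we also have $k_r\le Cr^\alpha$.

Call a solution $y$ *proper* if $r^{-\epsilon}k_r(y)\to0$, the expansions $F^j=\sum_rF^j_r$ hold a.e. along $y$, and $\sum_{j,r}\int_I|F_r^j(t,y)|\,dt<\infty$. In Theorem 1 every solution is proper. In Theorem 2 $P$-almost every solution is proper, since the $P$-integrals of $k_r$ and of $\sum_j\int_I|F^j_r|\,dt$ are $O(r^s)$.

For $\rho\ge0$, call a proper solution *$\rho$-tame* if

$$k_r(y)\le r^\epsilon\max(r,\rho)\quad\text{for all }r.$$

**LEMMA 1.** *There is a bounded function $\mu(h)$, tending to zero with $h$, such that any two $\rho$-tame solutions satisfy, for $t,t'\in I$,*

$$|\dot\Delta(t)-\dot\Delta(t')|\le C\left(\rho+\mu(h)|\Delta(t')|+|t-t'|\,|\dot\Delta(t')|\right).\tag{4.3}$$

*Proof.* Put $\theta_r=\min(Ch/r,r^\epsilon)$ and $\mu(h)=\sum_r\theta_r$. Both solutions satisfy $k_r\le r^\epsilon\rho+r\theta_r$, and $k_r\le r\theta_r$ when $r>\rho$. Let $J$ be the interval between $t'$ and $t$, and let $D=|\Delta(t')|+\int_J|\dot\Delta|$. We integrate over $J$ the identity

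$$\ddot\Delta=\left[F(t,\bar y,\dot{\bar y})-F(t,\bar y,\dot y)\right]+\sum_r\sum_j\left[F^j_r(t,\bar y)-F^j_r(t,y)\right]e_j(\dot y).$$

The first bracket contributes at most $C\int_J|\dot\Delta|$. For the other terms we use integration by parts:

$$\left|\int_Jg(t,y)\phi(t)\,dt\right|\le M(g,y)\left(\sup_J|\phi|+\int_J|\dot\phi|\right).$$

The functions $e_j(\dot y(t))$ are uniformly bounded and Lipschitz.

If $r\le\max(\rho,D)$, the $r$th term contributes at most

$$C(k_r(y)+k_r(\bar y))\le Cr^\epsilon\rho+C\theta_r(\rho+D).$$

If $r>\max(\rho,D)$, expand the entire function $F^j_r(t,\cdot)$ about $y(t)$ and take $\phi=\Delta^\beta e_j(\dot y)$, where $|\beta|\ge1$. The supremum and variation of $\phi$ are at most

$$C(1+|\beta|)D^{|\beta|}\le C(1+|\beta|)r^{|\beta|}D/r.$$

The contribution is therefore at most $Ck_r(y)D/r\le C\theta_rD$.

Summing over $r$ bounds the left side of (4.3) by $C(\rho+\mu(h)|\Delta(t')|+\int_J|\dot\Delta|)$. Gronwall's inequality completes the proof. ∎

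Consequently there is a constant $C_1$ with the following property. Given $\eta>0$, if $h$ is small enough, any two $\rho$-tame solutions satisfy

$$|Z(t)-Z(t')|\le C_1\rho+\eta|Z(t')|\qquad(t,t'\in I).\tag{4.4}$$

The next lemma supplies a positive kernel. Its use here is related to the commutator method of Jabin, Lin and Tadmor [15] and to the bilinear identities of Planchon and Vega [16].

**LEMMA 2.** *Let $A:R^m\to R^m$ be bounded and measurable, and vanish for $|v|>V+1$. Then, with $w=\bar v-v$,*

$$\left|\int A\,dv\right|^2\le C\iint\frac{(w\cdot A(v))(w\cdot A(\bar v))}{|w|^{m+1}}\,dv\,d\bar v.$$

*Proof.* In polar coordinates for $w$, the double integral equals

$$\frac12\int_{|e|=1}\int_{e^\perp}\left(\int_{-\infty}^{\infty}e\cdot A(v+ue)\,du\right)^2dv\,de.$$

By the Cauchy–Schwarz inequality on a bounded part of $e^\perp$, this is at least a positive multiple of $\int(e\cdot\int A)^2de$. ∎

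**LEMMA 3.** *Let $\delta<1$ be one of the scales $r$, let $\rho\ge\delta$, and put $\ell=\log(2/\delta)$. Let $Q$ be a finite measure on pairs $(y,b)$, where $y$ is $\rho$-tame and $b\in R^m$ satisfies $|b|\le\min(\rho,1)$. Put $v(t)=\dot y(t)+b$, and suppose that*

$$Q\{|y(t)-x|\le2\delta,\ v(t)\in E\}\le\Lambda\delta^m|E|\tag{4.5}$$

*for all $t\in I$, all $x$, and all Borel sets $E$. Then*

$$\int k_\delta(y)^2dQ\le C\Lambda\rho\,\ell^3\delta^{2s}a(I)^2.\tag{4.6}$$

*Proof.* Let $g\in L^2(I\times R^m)$ be real, with $y$-spectrum in $1/(2\delta)\le|\xi|\le2/\delta$. We first prove that

$$\int\left|\int_Ig(t,y(t))\,dt\right|^2dQ\le C\Lambda\rho\ell\,\|g\|_2^2.\tag{4.7}$$

Take a smooth even $\psi\ge0$ of integral one, supported in $|x|<1/2$. Its Fourier transform is positive on $|\xi|\le2$. With $\psi_\delta=\delta^{-m}\psi(\cdot/\delta)$, we may therefore write

$$g(t,y)=\int\delta\nabla\psi_\delta(y-x)\cdot G(t,x)\,dx,\qquad\|G\|_2\le C\|g\|_2.\tag{4.8}$$

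By duality it suffices to show, for bounded real functions $c(y,b)$, that

$$B(t,x)=\int c\,\delta\nabla\psi_\delta(y(t)-x)\,dQ$$

satisfies $\|B\|_2^2\le C\Lambda\rho\ell\int c^2dQ$.

For fixed $(t,x)$, the image under $v(t)$ of the vector measure in this integral has a bounded density, by (4.5). Apply Lemma 2 to that density, and integrate in $x$ and $t$. With $w(t)=\bar v(t)-v(t)$ and $\Psi=\psi*\psi$, we obtain

$$\|B\|_2^2\le C\iint c\,\bar c\,K\,dQ\,d\bar Q,\qquad K=\int_I\kappa(\Delta(t),w(t))\,dt,$$

where

$$\kappa(x,w)=-\delta^{-m}|w|^{-m-1}\left((w\cdot\nabla)^2\Psi\right)(x/\delta).$$

The integrals converge absolutely by (4.5). The function $\kappa$ vanishes for $|x|\ge\delta$, and

$$|\kappa|+\delta|\nabla_x\kappa|+|w|\,|\nabla_w\kappa|\le C\delta^{-m}|w|^{1-m}.\tag{4.9}$$

Moreover, $\kappa(x+tw,w)$ is the derivative of a function of $t$ with compact support. This is the source of the cancellation.

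Let $t_0,t_1$ be the endpoints of $I$, and put

$$\Phi(t)=\delta^{-m}|w(t)|^{1-m}\min(1,\rho/|w(t)|)\,\mathbf 1_{\{|\Delta(t)|<2\delta\}}.$$

We claim that

$$|K|\le C\left(\int_I\Phi\,dt+\Phi(t_0)+\Phi(t_1)\right).\tag{4.10}$$

Let $J$ be a component of $\{t\in I:|\Delta(t)|<2\delta\}$, and let $C_2$ be a large constant. If $|w|\le C_2\rho$ throughout $J$, then (4.9) bounds its contribution by $C\int_J\Phi$.

Otherwise choose $t'\in J$ with $\theta=|w(t')|>C_2\rho$. Recall that $w-\dot\Delta$ is a constant of length at most $2\rho$, and that $\delta\le\rho$. For $t\in I$ with $|t-t'|\le8\delta/\theta$, Lemma 1 gives

$$|w(t)-w(t')|+|\dot\Delta(t)-w(t')|\le C_3\rho,$$

where $C_3\ge2$ does not depend on the choice of $C_2\ge2$. Take $C_2=8C_3$. On this range of $t$, the function $\Delta$ differs from

$$\Delta_0(t)=\Delta(t')+(t-t')w(t')$$

by at most $8C_3\rho\delta/\theta\le\delta$. It follows that $J$ lies in this range, and that $|w|$ is comparable to $\theta$ on $J$. By (4.9), replacing $(\Delta,w)$ by $(\Delta_0,w(t'))$ changes the integral over $J$ by at most

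$$C|J|\delta^{-m}\theta^{-m}\rho\le C\int_J\Phi.$$

After this replacement, the integral is the increment across $J$ of

$$-\delta^{1-m}\theta^{-m-1}\,w(t')\cdot\nabla\Psi(\Delta_0(t)/\delta).$$

This expression vanishes at an endpoint where $|\Delta|=2\delta$, since there $|\Delta_0|\ge\delta$. Any other endpoint of $J$ is $t_0$ or $t_1$, and there the expression is at most $C\delta^{1-m}\theta^{-m}\le C\Phi$ in modulus. Summing over $J$ proves (4.10).

By (4.5), for every $t$ and every $(y,b)$,

$$\int\Phi(t)\,d\bar Q\le\Lambda\int_{|w|\le2V+2}|w|^{1-m}\min(1,\rho/|w|)\,dw\le C\Lambda\rho\ell.$$

Since $K$ is symmetric, Schur's test now yields (4.7).

To pass to $M(g,y)$, bisect $I$ repeatedly, $O(\ell)$ times, until the pieces have length at most $\delta$. Any subinterval of $I$ is a union of at most two pieces of each generation and two fragments of the smallest pieces. For each generation, apply (4.7) to the functions $g\mathbf 1_J$ and add the results. For the fragments, (4.8) and (4.5) give, on summing over the smallest pieces,

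$$\int\sum_J\left(\int_J|g(t,y)|\,dt\right)^2dQ\le\delta\iint|g(t,y)|^2dt\,dQ\le C\Lambda\delta\|g\|_2^2.$$

Hence $\int M(g,y)^2dQ\le C\Lambda\rho\ell^3\|g\|_2^2$.

Apply this to the real and imaginary parts of the components of $\partial_y^\beta F^j_\delta$. Their norms are at most $C(2/\delta)^{|\beta|}\delta^s\|F^j\|_{L^2(I;H^s)}$. Minkowski's inequality then gives (4.6). ∎

For powers of two $\delta<\rho$ with $\delta\le1$, let $S(\delta,\rho)$ be the set of $\rho$-tame solutions for which $k_\delta(y)>\rho\delta^\epsilon/2$.

**LEMMA 4.** *Every proper solution that is not $0$-tame belongs to some $S(\delta,\rho)$. If $S(\delta,\rho)$ is nonempty, then $\delta\le Ch^{1/2}$. Under the hypotheses of Theorem* 1, *we then also have $\rho\le C\delta^{\alpha-\epsilon}$.*

*Proof.* Among the scales $r$ for which $r^{-\epsilon}k_r>r$, let $\delta$ maximize $r^{-\epsilon}k_r$. The maximum exists because this quantity tends to zero with $r$. Choose a power of two $\rho$ with $\rho/2<\delta^{-\epsilon}k_\delta\le\rho$. Then $y\in S(\delta,\rho)$. The two bounds follow from $k_\delta\le Ch$ and $k_\delta\le C\delta^\alpha$ respectively. ∎

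In particular, for small $h$ only scales $\delta<1$ occur, and in Theorem 1 only values $\rho\le1$.

*Proof of Theorem 2.* By taking $V$ large we discard a set of arbitrarily small measure. Apply Lemma 3 with $b=0$ to the restriction of $P$ to $S(\delta,\rho)$. With constants now depending on $P$, we get

$$P(S(\delta,\rho))\le C\ell^3\delta^{2s-2\epsilon}\rho^{-1}a(I)^2.$$

Sum over $\rho>\delta$, then over $\delta\le Ch^{1/2}$, and then over $I$ using (4.2). Since $2s-2\epsilon>1$, the solutions that fail to be $0$-tame on some $I$ have measure at most $Ch^c$, for some $c>0$. Any two of the remaining solutions satisfy (4.4) on every $I$, with $\rho=0$ and $\eta=1/2$. This gives (2.2) with a common constant.

Finally, choose a sequence of discarded sets whose measures have a finite sum. Almost every solution belongs to only finitely many of them. Any two such solutions satisfy (2.2), so they coincide if their initial values do. ∎

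*Proof of Theorem 1.* We must now control every solution, including those that no measure of bounded compression detects. We do so by counting.

Fix $0<\eta\le1/10$, and take $h$ small enough for (4.4). By the *entry value* of a solution we mean $(y,\dot y)$ at the left endpoint $t_0$ of $I$.

Suppose that $N$ members of $S(\delta,\rho)$ have entry values at mutual distances at least $(2C_1+14)\rho$. By (4.4), their mutual distances in phase space are at least $7\rho$ throughout $I$. Hence, for given $(t,x,v)$, at most one of them satisfies both $|y(t)-x|\le2\delta$ and $|\dot y(t)-v|\le\rho$.

Let $Q$ be the product of counting measure on these solutions with the uniform probability on $|b|\le\rho$. Then (4.5) holds with $\Lambda=C(\delta\rho)^{-m}$, and Lemma 3 gives

$$N\rho^2\delta^{2\epsilon}\le C(\delta\rho)^{-m}\rho\,\ell^3\delta^{2s}a(I)^2.$$

By Lemma 4, therefore,

$$N\rho^{2m}\le C\ell^3\delta^{2s-m-2\epsilon}\rho^{m-1}a(I)^2\le C\ell^3\delta^{2s+(m-1)\alpha-m-(m+1)\epsilon}a(I)^2.\tag{4.11}$$

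The last exponent is positive by (4.1).

Let $O(\delta,\rho)$ be the open $(C_1\rho/\eta)$-neighbourhood of the set of entry values of $S(\delta,\rho)$. Taking a maximal separated family, we see that its volume is at most $C_\eta$ times the right side of (4.11). Let $O_I$ be the union of all these sets. For each $\delta$ only $O(\ell)$ values of $\rho$ occur, so that

$$\sum_I|O_I|\le C_\eta h^c\quad\text{for some }c>0.\tag{4.12}$$

Let $y$ have its entry value outside $O_I$. Then $y$ is $0$-tame, by Lemma 4. Any other solution $\bar y$ is either $0$-tame, or belongs to some $S(\delta,\rho)$, in which case $C_1\rho\le\eta|Z(t_0)|$. Either way, (4.4) gives

$$|Z(t)-Z(t_0)|\le2\eta|Z(t_0)|\qquad(t\in I).\tag{4.13}$$

It remains to join the intervals. Number them $I_0,I_1,\dots$. Let $G_i$ be the set of initial values having a solution whose entry values avoid $O_{I_0},\dots,O_{I_{i-1}}$ respectively. By (4.13), that solution is unique up to time $ih$.

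Let $X^k$ be the phase flows obtained by mollifying $F$ in $y$. Their fields have uniformly bounded divergence, so $|(X^k_t)^{-1}(O)|\le C|O|$ for every open set $O$. On $G_i$ these flows converge at time $ih$ to the unique solution, by Ascoli's theorem and the continuity of $F$ in $(y,v)$. Since $O_{I_i}$ is open,

$$G_i\setminus G_{i+1}\subset\liminf_k\,(X^k_{ih})^{-1}(O_{I_i}).$$

This set therefore has outer measure at most $C|O_{I_i}|$.

Solutions exist for every initial value, by Carathéodory's theorem. By (4.12), outside a set of initial values of measure $C_\eta h^c$, the solution is unique and satisfies (4.13) on every $I$. It then satisfies (2.1) with $\tau=h$ and with $20\eta$ in place of $\eta$. Letting $h\to0$, and then taking a sequence $\eta\to0$, we obtain stability for almost every initial value, relative to the solutions with $|\dot{\bar y}|\le V$.

If $|\dot y(0)|<V$, the remaining solutions $\bar y$ have $|Z|$ uniformly bounded away from zero. For them $|\dot Z|\le|Z|+2\sup|F|$ is at most a fixed multiple of $|Z|$, so (2.1) holds as well. Since $V$ is arbitrary, the theorem is proved. ∎
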